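# Node-weighted Steiner Problems with Local Submodular Prizes: Beating the Frequency Bound in Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The *budgeted rooted node-weighted Steiner tree* problem asks for a tree of maximum prize that contains a given root and whose nodes cost at most $B$. On an undirected graph with $n$ nodes, additive prizes admit a bicriteria $O(\log n)$-approximation. For monotone submodular prizes the best polynomial time ratio is $O(n^\delta)$, for any fixed $\delta>0$.

We study the prizes between these two cases. A prize function is *$f$-local* if it is given as a sum of monotone submodular terms, each depending on at most $f$ nodes. Coverage functions of frequency $f$ are an example. Replacing the prize by an additive one gives ratio $O(f\log n)$, and to our knowledge no sublinear dependence on $f$ was known.

We show that an arbitrarily small power of $f$ suffices. For every integer $d\ge1$ and $\epsilon\in(0,1]$, a randomized algorithm running in time $n^{O(d)}$ achieves ratio $O(d^2f^{1/d}\log^5 n/\epsilon)$ with budget violation $1+\epsilon$. Similar bounds follow for the quota problem. In particular, undirected node-weighted group Steiner tree with $k\ge2$ groups of size at most $f$ has a randomized polynomial time $O(f^\delta\log^5 n\log k)$-approximation for every fixed $\delta>0$.

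In the value oracle model, the exponent of the running time for the budgeted problem is optimal up to a constant factor. If $\rho\ge\log^{15}n$ and $\rho^{16}\le f\le n^{1/3}$, then $n^{\Theta(\log f/\log\rho)}$ queries per term are necessary and sufficient for ratio $\rho$ with budget violation $2$.

## 1 Introduction

Prize collecting Steiner problems ask for a connected subgraph that is both cheap and valuable. A *budgeted* problem bounds the cost and maximizes the prize. A *quota* problem prescribes the prize and minimizes the cost.

When costs are on the nodes, the best understood case has an undirected graph and additive prizes. D'Angelo and Delfaraz [DD22] studied two ways of leaving this case: directing the graph, and making the prize submodular. For the second they state a ratio of $O(\sqrt n\log n/\epsilon^3)$ with budget violation $1+\epsilon$, and they ask for better guarantees.

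As a function of $n$, both scenarios are now nearly settled. Height reduction and the recursive greedy method give ratio $O(n^\delta)$ for every fixed $\delta>0$ [Zel97, C+99, CZ05]. Under the Satisfiability Hypothesis, no deterministic polynomial time algorithm has a polylogarithmic ratio. This holds for digraphs with additive prizes [HY26] and for node-weighted graphs with coverage prizes [BN26a].

### 1.1 Between Additive and Submodular Prizes

These results do not say how much submodularity is needed to make the undirected problem hard. In many applications the network is large, but each client can be served from comparatively few nodes. We call a prize function **$f$-local** if it is given in the form

$$p(S)=\sum_j p_j(S\cap V_j),\qquad |V_j|\le f,$$

where every $p_j$ is monotone and submodular. Additive functions are $1$-local, and all monotone submodular functions are $n$-local. The following problems lie in between.

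- In *connected maximum coverage*, $f$ is the largest number of nodes that cover one element.
- In *group Steiner tree* and *covering Steiner tree*, $f$ is the largest size of a group.
- In *budgeted* and *partial connected domination* with node costs, $f$ is the maximum degree plus one.

An $f$-local function is within a factor $f$ of an additive one, which yields ratio $O(f\log n)$. For connected maximum coverage this bound is due to D'Angelo, Delfaraz and Gilbert [DDG22]. For node-weighted group Steiner tree, threshold rounding of the flow LP together with [GMNS99] gives the analogous bound. We know of no earlier polynomial time ratio of the form $f^{1-\Omega(1)}\log^{O(1)}n$ on general node-weighted graphs.

### 1.2 Summary of the Results

We reduce the dependence on $f$ from linear to $f^\delta$. The accompanying power of $\log n$ does not depend on $\delta$.

| Problem (undirected, node costs) | Previous ratio | This paper (randomized) |
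|---|---|---|
| Budgeted, $f$-local prize, budget violation $1+\epsilon$ | $O(\min\{f\log n,\ n^\delta\})$ | $O(f^\delta\log^5 n)$ |
| Quota, $f$-local prize, quota violation $2$ | $O(\min\{f\log n,\ n^\delta\})$ | $O(f^\delta\log^5 n)$ |
| Group Steiner tree, $k$ groups of size at most $f$ | $O(\min\{f\log n,\ k^\delta\})$ | $O(f^\delta\log^5 n\log k)$ |

*Table 1. Polynomial time ratios for fixed $\delta,\epsilon>0$.*

Up to logarithmic factors, this one bound contains both the additive result ($f=1$) and the recursive greedy result ($f=n$). It improves on both by a superpolylogarithmic factor whenever $f$ is superpolylogarithmic and $n^{o(1)}$. For $f=O(\log^4n)$ the older bound is at least as good.

We also obtain a polylogarithmic ratio in time $n^{O(1+\log f/\log\log n)}$, and we prove a query lower bound with a matching exponent. Digraphs have no analogous algorithm under the hypothesis above, since they are hard already for $f=1$. Locality therefore separates the two scenarios of [DD22].

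### 1.3 Further Related Work

Klein and Ravi [KR95] gave a logarithmic approximation for node-weighted Steiner tree. The budgeted problem with additive prizes was introduced in [GMNS99]. Its bicriteria $O(\log n)$-approximation comes from [MR07, KSS13, BHL18].

For edge costs, group Steiner tree has ratio $O(\log n\log f\log k)$ [GKR00, FRT04], and recent work gives $O(\log n\log k)$ and $O(\log^2k)$ [HY26, BN26b]. For node costs, Belgi and Nutov [BN26a] obtain polylogarithmic ratios when the degree is bounded, when a minor is excluded, or when there are boundedly many distinct costs. We place no restriction on the undirected graph or on its costs.

## 2 Notation and problem statement

Let $G=(V,E)$ be an undirected graph with $n$ vertices, a root $r$ and costs $c:V\to\mathbb Q^{\ge0}$. We identify a tree with its vertex set. The least cost of a path from $u$ to $v$, counting both ends, is $dist(u,v)$. Thus $dist(v,v)=c(v)$. Logarithms are binary.

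A *prize function* is a monotone submodular $p:2^V\to\mathbb Q^{\ge0}$ with $p(\emptyset)=0$. We write $p(S\mid H)=p(S\cup H)-p(H)$. An $f$-local function is given by the sets $V_j$ and a value oracle for each prize function $p_j$. Running times omit a factor polynomial in the input length, including the number of terms. "With high probability" means that $O(s)$ repetitions reduce the failure probability to $2^{-s}$.

We use the problem names of [DD22].

1. **B-URST.** Given $B>0$, find a tree $T\ni r$ with $c(T)\le B$ that maximizes $p(T)$. We write $OPT$ for the optimal prize.
2. **Q-URST.** Given $Q>0$, find a tree $T\ni r$ with $p(T)\ge Q$ that minimizes $c(T)$.

All instances are assumed feasible.

We will use the following standard fact. Order a set $A$, and let the *share* $y_e$ be the marginal prize of $e\in A$ given its predecessors. Then $0\le y_e\le p(\{e\})$, the shares sum to $p(A)$, and $p(S)\ge\sum_{e\in S}y_e$ for every $S\subseteq A$.

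## 3 Results and Techniques

**Theorem 3.1.** *Let $d,f\ge1$ be integers and let $\epsilon\in(0,1]$. Consider an instance of B-URST in which*

*(a) $p$ is $f$-local, or*

*(b) $p$ is any prize function with $\sum_{v}p(\{v\})\le f\cdot OPT$.*

*A randomized algorithm running in time $n^{O(d)}$ returns a tree containing $r$ of cost at most $(1+\epsilon)B$. With high probability its prize is at least $OPT/\alpha$, where $\alpha=O(d^2f^{1/d}\log^5n/\epsilon)$.*

**Theorem 3.2.** *Let $d\ge1$ be an integer and let $\eta\in(0,1/2]$. For Q-URST with an $f$-local prize, a randomized algorithm running in time $n^{O(d)}$ finds, with high probability, a tree containing $r$ of prize at least $(1-\eta)Q$ and cost $O(d^2f^{1/d}\log^5n\log(1/\eta))$ times the optimum. If $p$ and $Q$ are integral, it meets the full quota with ratio $O(d^2f^{1/d}\log^5n\log(2Q))$.*

Group Steiner tree is the case in which $p$ counts the groups met and $Q=k$.

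**Theorem 3.3.** *Let $n$ be sufficiently large, and let $\rho,f$ be integers with $\rho\ge\log n$ and $\rho^{16}\le f\le n^{1/3}$. Suppose that an algorithm for B-URST returns, with probability at least $1/2$, a tree of cost at most $2B$ and prize at least $OPT/\rho$. Then it makes $n^{\Omega(\log f/\log\rho)}$ value queries in the worst case on $n$-vertex instances. This holds even if the prize is a single term depending on at most $f$ vertices.*

If also $\rho\ge\log^{15}n$, then Theorem 3.1 with $d=\lceil2\log f/\log\rho\rceil$ and $\epsilon=1$ has ratio $O(\sqrt\rho\log^7n)\le\rho$. The two exponents therefore agree up to a constant factor.

The algorithm has two new ingredients.

The first is a height reduction. The classical one [Zel97] replaces a tree by $d$ levels of shortest paths and loses about $n^{1/d}$. We instead use $d$ levels of whole trees, called *backbones*, which are computed in advance by the algorithm for additive prizes.

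To see why this helps, cluster the graph hierarchically. For each cluster, divide the sum of its singleton prizes by the prize that the optimum collects through it. Until this quotient has fallen by a factor $\phi$, a single backbone can serve essentially all the clusters that the optimum needs, at about $\phi$ times the cost. The quotient is never below $1$. So if it starts at $\phi^d$, a new backbone is needed at most $d$ times along any branch.

In a budgeted instance the initial quotient may be as large as $n$. The second ingredient reduces it using locality. We compute a tree $H$ that makes almost all of the optimum redundant. Either $H$ has a good prize-to-cost ratio, or its prize is tiny compared with the sum of all singleton prizes. In the second case we cap each term at its value on $H$. This barely affects the optimum and divides the sum of the singleton prizes by at least $8$.

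## 4 Rooted Tree Problems with Local Prizes

This section proves Theorems 3.1 and 3.2 in three steps.

1. We cluster the graph and describe every affordable tree by a tree of clusters.
2. We build a search tree of height $2d-2$ out of backbones, and use it to find a tree that makes every affordable tree nearly redundant.
3. We cap the terms until this tree has a good prize-to-cost ratio, and then trim it.

Let $T^*$ be an optimal solution to B-URST. Delete all vertices with $dist(r,v)>B$. The remaining graph is connected, and $p(\{v\})\le OPT$ for all $v$. We may assume $n\ge2$ and $OPT>0$.

Denote the original costs by $c_0$, and put $c(v)=\lfloor nc_0(v)/B\rfloor+1$. Then

$$c\ge1,\qquad c(T^*)\le2n,\qquad c_0\le (B/n)\,c. \tag{1}$$

Until the trimming step, costs and distances refer to $c$. Put $\Delta(u,v)=dist(u,v)$ for $u\ne v$, and $\Delta(v,v)=0$. This is a metric. We fix

$$m=\lceil\log(2n)\rceil+1,\qquad \beta=\lceil12(1+\ln n)\rceil,\qquad \sigma=35\beta m,\qquad \phi=\lceil(8f)^{1/d}\rceil .$$

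### Three known tools

The first tool is the random hierarchy of [CKR04, FRT04], with padding at all levels at once as in [GHR06, MN07]. Appendix A contains a proof.

**Lemma 4.1.** *In polynomial time one can sample a set $U\subseteq V$ and partitions $\mathcal P_0,\dots,\mathcal P_m$ of $V$, each refining the next, such that:*

1. *$\mathcal P_0$ consists of singletons and $\mathcal P_m=\{V\}$;*
2. *for $i<m$, each part of $\mathcal P_i$ has $\Delta$-diameter at most $4\beta2^i$;*
3. *for $e\in U$ and every $i$, the part of $\mathcal P_i$ containing $e$ contains all $u$ with $\Delta(e,u)\le2^i$;*
4. *each vertex belongs to $U$ with probability at least $1/2$.*

The parts of $\mathcal P_i$ are the *clusters of level $i$*. Clusters of different levels are regarded as distinct, even if they are equal as sets. Each cluster $X$ has an arbitrary *center* $z_X\in X$, except that the top cluster has center $r$.

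The second tool is the theorem of Bateni, Hajiaghayi and Liaghat [BHL18]. Given an undirected node-weighted graph, additive prizes, a root and a budget $b$, their polynomial time algorithm returns a tree containing the root of cost at most $2b$. Its prize is within a factor $\kappa_0=O(\log n)$ of the optimum for budget $b$. Put

$$\kappa=4\kappa_0,\qquad K=\kappa m\phi .$$

**Lemma 4.2.** *Given additive prizes $\omega\ge0$, a vertex $z$ and $\lambda>0$, one can find in polynomial time a connected set $Y\ni z$ such that $c(Y\setminus\{z\})\le\kappa\,\omega(V)/\lambda$, and $\omega(C\setminus Y)\le\lambda c(C)$ for every connected set $C\ni z$.*

*Proof.* Start with $Y=\{z\}$. Run the algorithm of [BHL18] with root $z$, with the prizes in $Y$ set to zero, and with each budget $1,2,4,\dots$ up to $2c(V)$. If some output $C'$ has $\omega(C'\setminus Y)\ge\lambda c(C')/\kappa$, add it to $Y$ and repeat. Each addition contains a new vertex, and summing over the additions gives the cost bound.

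Suppose that $\omega(C\setminus Y)>\lambda c(C)$ at termination. For the budget in $[c(C),2c(C))$, the output has cost below $4c(C)$ and new prize above $\lambda c(C)/\kappa_0$. It would have been added, a contradiction. ∎

The third tool is the recursive greedy method [Zel97, C+99, CZ05], proved in this form in Appendix B. A *search tree* is a rooted tree in which each node has a *bag*, which is a subset of $V$, and a nonnegative *price*. A *rooted subtree* is one that contains the root. Its price is the sum of its prices, and its prize is the prize of the union of its bags.

**Lemma 4.3.** *Consider a prize function and a search tree of height at most $h$ with at most $b\ge1$ children per node. In time $(nb)^{O(h+1)}$ one can find a rooted subtree of positive prize whose price-to-prize ratio is at most $h+1$ times the minimum, or report that no rooted subtree has positive prize.*

### Describing a tree by clusters

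A *skeleton* of a tree $T\ni r$ is a rooted tree $\mathcal A$ of distinct clusters with the following properties. Its root is the top cluster. Its nodes of level $0$ are the singletons of $T\cap U$. Each non-root node $X'$ is contained in its parent, has lower level than its parent, and is assigned a vertex $h(X')$ called its *hub*.

The *link* of $X'$ is the pair formed by its parent and its hub. Several children may share a link, and the link is then paid for only once:

$$cost(\mathcal A)=\sum_{\text{distinct links }(X,v)}dist(z_X,v)+\sum_{\text{non-root }X'}\Big(dist\big(h(X'),z_{X'}\big)-c\big(h(X')\big)\Big). \tag{2}$$

Treating an expensive vertex as a shared facility is in the spirit of [KR95, NPS11].

**Lemma 4.4.** *Every tree $T\ni r$ with $c(T)\le2n$ has a skeleton of cost at most $\sigma c(T)$.*

*Proof.* Start with the top cluster and the singletons of $T\cap U$. We assign parents in order of increasing level, adding each parent to $\mathcal A$ if it is not yet present. Every added cluster will meet $T\cap U$.

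Let $X'$ be a node of level $i<m$. Choose $e\in X'\cap T\cap U$, and follow the path of $T$ from $e$ to $r$.

- If the whole path costs at most $2^i$, the parent of $X'$ is the top cluster and its hub is $r$.
- Otherwise, take the shortest prefix whose cost $s$ exceeds $2^i$. Its last vertex $v$ is the hub. Choose $j$ with $2^{j-1}<s\le2^j$, so that $i<j<m$. The parent is the cluster $X$ of level $j$ containing $e$.

In the second case the prefix lies in $X$, by Lemma 4.1(3). Hence $v\in X$ and $c(T\cap X)>2^{j-1}$. Together with $c\ge1$, this shows that every non-root node $X'$ satisfies $2^{level(X')}\le2c(T\cap X')$. Clusters of one level are disjoint, so

$$\sum_{\text{non-root }X'}2^{level(X')}\le2m\,c(T). \tag{3}$$

In both cases the path from $e$ to the hub costs at most $2^i$ without the hub. Also $\Delta(e,z_{X'})\le4\beta2^i$. Thus $X'$ contributes at most $5\beta2^i$ to the second sum in (2). By (3), that sum is at most $10\beta m\,c(T)$.

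For a link $(X,v)$ of the second kind, choose one child that uses it, and let $i,j,s$ be as above. Then

$$dist(z_X,v)\le4\beta2^j\le8\beta s\le8\beta\big(2^i+c(v)\big).$$

The first inequality also holds when $z_X=v$, because $c(v)\le s\le2^j$. Distinct links have distinct chosen children, and each $v\in T$ occurs in at most one such link per level. These links therefore cost at most $24\beta m\,c(T)$ in total.

The only link of the first kind costs $c(r)\le c(T)$. Adding the three bounds proves the lemma. ∎

### Reducing the height with backbones

Fix weights $\mu:V\to\mathbb Q^{\ge0}$, extended additively to sets, and a number $\lambda>0$. For a cluster $X$ and $k\in\{1,\dots,d\}$, define additive prizes $\omega_{X,k}$ as follows. Every cluster $X'\subseteq X$ of lower level than $X$ places the amount $\phi^{1-k}\mu(X')$ on its center.

The *backbone* $Y(X,k)$ is the set given by Lemma 4.2 for $\omega_{X,k}$, $z_X$ and $\lambda$. Since $\omega_{X,k}(V)\le m\phi^{1-k}\mu(X)$,

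$$c\big(Y(X,k)\setminus\{z_X\}\big)\le\frac K\lambda\cdot\frac{\mu(X)}{\phi^k}. \tag{4}$$

We now define a search tree $\mathcal R$.

- The root has type $(V,d)$, where $V$ denotes the top cluster. Its bag is $Y(V,d)$ and its price is $0$.
- A node of type $(X,k)$ with $k\ge2$ has one *hub child* for each $v\in V$. The bag of this child is a cheapest path from $Y(X,k)$ to $v$, and its price is the cost of that path.
- This hub child has one child of type $(X',k-1)$ for each cluster $X'$. Its bag is the union of $Y(X',k-1)$ and a shortest path from $v$ to $z_{X'}$. Its price is the cost of the bag minus $c(v)$.

The height of $\mathcal R$ is $2d-2$, and each node has at most $(m+1)n$ children. The bags of a rooted subtree form a connected set containing $r$. The part of this set outside $Y(V,d)$ costs at most the price of the subtree.

**Lemma 4.5.** *Let $T\ni r$ be a tree with $c(T)\le2n$. Let $0\le y_e\le\mu(e)$ for $e\in T\cap U$, and put $y=\sum_ey_e$. Then $\mathcal R$ has a rooted subtree of price at most $\sigma c(T)+(d-1)Ky/\lambda$ whose bags cover vertices of $T\cap U$ of total $y$-weight at least $y-\lambda\sigma c(T)$.*

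*Proof.* Let $\mathcal A$ be the skeleton from Lemma 4.4. For a node $X$ of $\mathcal A$, let $y[X]$ be the total weight of the level-$0$ nodes in its subtree. Their vertices lie in $X$, so $y[X]\le\mu(X)$.

*Leaders and zones.* Declare the root a *leader of rank $d$*. If $X$ is a leader of rank $k$, consider its proper descendants $X'$ in $\mathcal A$ that satisfy

$$\mu(X')<\phi^{k-1}y[X']. \tag{5}$$

The topmost ones become leaders of rank $k-1$. Condition (5) is impossible for $k=1$, so all ranks are positive.

The *zone* of a leader $X$ consists of $X$ and the non-leaders whose nearest leader ancestor is $X$. The zones partition $\mathcal A$. If $X$ has rank $k$, every non-leader $X'$ in its zone satisfies

$$y[X']\le\phi^{1-k}\mu(X'). \tag{6}$$

Call such a node $X'$ *missed* if $z_{X'}\notin Y(X,k)$.

*The missed weight.* Consider a leader $X$ of rank $k$ whose zone contains a non-leader. For each non-leader $X'$ in the zone, with link $(X'',v)$, take shortest paths from $z_{X''}$ to $v$ and from $v$ to $z_{X'}$. Use the same first path for equal links. The union $C_X$ of these paths is connected and contains all centers of the zone.

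By (6), the definition of $\omega_{X,k}$ and Lemma 4.2,

$$\sum_{X'\text{ missed in the zone of }X}y[X']\ \le\ \omega_{X,k}\big(C_X\setminus Y(X,k)\big)\ \le\ \lambda c(C_X).$$

A link $(X'',v)$ is used only for the zone containing $X''$. Hence $\sum_Xc(C_X)\le cost(\mathcal A)\le\sigma c(T)$. Delete every missed node together with its descendants. This removes weight at most $\lambda\sigma c(T)$.

*The subtree.* We represent each surviving leader $X$ of rank $k$ by a node of type $(X,k)$, starting with the root of $\mathcal R$.

Let $X'$ be another surviving leader, with link $(X'',v)$. Suppose that $X''$ lies in the zone of the leader $X$ of rank $k$. Below the node representing $X$, select the hub child $v$ and its child of type $(X',k-1)$. Since $X''$ survives, $z_{X''}\in Y(X,k)$. The hub child therefore has price at most $dist(z_{X''},v)$.

Distinct selected hub children correspond to distinct links. The total price is thus at most $cost(\mathcal A)$ plus the backbone costs (4) of the non-root leaders. By (4) and (5), the backbone of such a leader $X'$ contributes at most $Ky[X']/\lambda$. Leaders of equal rank have disjoint subtrees, and there are $d-1$ ranks below $d$. This gives the price bound.

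Finally, the center of each surviving node lies in the backbone of its zone. In particular, the vertex of each surviving level-$0$ node lies in a selected bag. ∎

### Finding a good tree

The next lemma does not use locality. For a prize function $q$, put $\Pi(q)=\sum_vq(\{v\})$.

**Lemma 4.6.** *Let $q$ be a prize function with $q(S)=q(S\cap U)$ for all $S$, and let $\lambda>0$. In time $n^{O(d)}$ one can find a connected set $H\ni r$ such that*

$$q(T\mid H)\le2\lambda\sigma c(T)\quad\text{for every tree }T\ni r\text{ with }c(T)\le2n, \tag{7}$$

$$c(H\setminus\{r\})\le\frac K\lambda\left(\frac{\Pi(q)}{8f}+4d^2q(H)\right). \tag{8}$$

*Proof.* Build $\mathcal R$ with $\mu(v)=q(\{v\})$, and start with $H=Y(V,d)$. Apply Lemma 4.3 to $\mathcal R$ and $q(\cdot\mid H)$. If it returns a subtree with price-to-prize ratio at most $4d^2K/\lambda$, add its bags to $H$ and repeat.

Each addition contains a new vertex, so there are at most $n$ additions. Their total cost is at most $4d^2Kq(H)/\lambda$. Together with (4) and $\phi^d\ge8f$, this proves (8).

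Suppose that some $T$ violates (7) at termination. Let $y_e$ be the shares of $T\cap U$ for the function $q(\cdot\mid H)$. Then $y_e\le\mu(e)$, and their sum is $y=q(T\mid H)>2\lambda\sigma c(T)$. Lemma 4.5 gives a rooted subtree with marginal prize greater than $y/2$ and price at most

$$\frac y{2\lambda}+\frac{(d-1)Ky}{\lambda}\le\frac{dKy}{\lambda}.$$

Lemma 4.3 therefore returns a subtree of ratio at most $(2d-1)\cdot2dK/\lambda\le4d^2K/\lambda$. The algorithm would not have stopped. ∎

### Approximation algorithm for B-URST

*Proof of Theorem 3.1.* Sample the hierarchy and the set $U$. Using the shares of $T^*$ and Lemma 4.1(4), we get $\mathbb E[p(T^*\cap U)]\ge OPT/2$. This random variable is at most $OPT$. Hence, with probability at least $1/3$,

$$p(T^*\cap U)\ge OPT/4. \tag{9}$$

The largest singleton prize lies in $[OPT/n,OPT]$. By trying $O(\log n)$ values we may therefore assume that we know a number $P$ with $OPT/8<P\le OPT/4$. We analyze a trial with this $P$ in which (9) holds.

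*Capping the terms.* Put $\lambda=P/(8n\sigma m)$ and $q(S)=p(S\cap U)$. In case (a) we have $q=\sum_jq_j$, where $q_j(S)=p_j(S\cap U\cap V_j)$. Perform at most $m$ rounds of the following procedure.

1. Compute $H$ for the current $q$ by Lemma 4.6.
2. If $q(H)\ge\Pi(q)/(8f)$, stop and keep $H$.
3. Otherwise, in case (a), replace every $q_j$ by the function $S\mapsto\min\{q_j(S),q_j(H)\}$. In case (b), abandon the trial.

Capping preserves monotonicity and submodularity. Each $q_j$ still depends only on $U\cap V_j$, and $q\le p$ throughout.

By (1) and (7), in every round $q(T^*\mid H)\le4n\lambda\sigma\le OPT/(8m)$. Step 3 decreases $q(T^*)$ by

$$\sum_j\max\{0,\ q_j(T^*)-q_j(H)\}\ \le\ \sum_jq_j(T^*\mid H)\ \le\ \frac{OPT}{8m}.$$

It follows from (9) that $q(T^*)\ge OPT/8$ at all times. In round $t\le m$ we also have

$$q(H)\ge q(T^*)-q(T^*\mid H)\ge\frac{OPT}4-t\cdot\frac{OPT}{8m}\ge\frac{OPT}8. \tag{10}$$

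We claim that some round stops at Step 2. In case (b), inequality (10) shows that the first round does.

In case (a), consider a round that reaches Step 3. After capping, term $j$ has at most $f$ nonzero singleton values, each at most $q_j(H)$. The new value of $\Pi(q)$ is therefore at most $f\,q(H)$, which is less than one eighth of the old value. Initially $\Pi(q)\le n\cdot OPT$. After $m$ such rounds we would have

$$q(T^*)\le\Pi(q)\le n\cdot OPT/8^m<OPT/8,$$

a contradiction. This proves the claim.

For the set $H$ that we keep, (8) gives $c(H\setminus\{r\})\le5d^2Kp(H)/\lambda$. Put $C=c_0(H\setminus\{r\})$. By (1) and (10),

$$p(H)\ge\frac{OPT}8,\qquad C\le\Gamma B\,\frac{p(H)}{OPT},\qquad\text{where }\Gamma=320\,d^2K\sigma m=O(d^2f^{1/d}\log^5n). \tag{11}$$

*Trimming.* We return to the original costs and use a standard decomposition, as in [BHL18, DDG22]. Root a spanning tree of $H$ at $r$. While possible, choose a lowest vertex $v$ whose proper descendants cost more than $\epsilon B$, and do the following.

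- If the subtree of some child of $v$ costs at least $\epsilon B/2$, record that subtree as a piece and remove it.
- Otherwise, choose child subtrees of total cost in $[\epsilon B/2,\epsilon B]$. Record them together with $v$ as a piece, and remove them, keeping $v$.

Record the final remainder as one more piece. There are at most $1+2C/(\epsilon B)$ pieces, and they cover $H$. Each is connected and costs at most $\epsilon B$ without its top vertex. By subadditivity and (11), the best piece has prize at least

$$\frac{p(H)}{1+2C/(\epsilon B)}\ \ge\ \frac12\min\left\{\frac{OPT}8,\ \frac{\epsilon\,OPT}{2\Gamma}\right\}=\frac{\epsilon\,OPT}{4\Gamma}.$$

Join its top vertex to $r$ by a shortest path, which costs at most $B$ including both ends. A spanning tree of the union costs at most $(1+\epsilon)B$.

The cost bound holds in every trial that produces a tree. We return the best tree over all trials, or $\{r\}$ if there is none. ∎

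### Approximation algorithm for Q-URST

*Proof of Theorem 3.2.* Whether the optimum is zero can be checked on the subgraph of zero-cost vertices. Otherwise, trying polynomially many values gives a budget $B$ between the optimal cost and twice that cost. Let $\alpha$ be the ratio in Theorem 3.1 for $\epsilon=1$.

Start with $H=\{r\}$. Repeatedly apply Theorem 3.1 to the $f$-local function $p(\cdot\mid H)$ with budget $B$, and add the output to $H$. The optimum of each such instance is at least $Q-p(H)$. With high probability, each run thus multiplies a positive deficit $Q-p(H)$ by at most $1-1/\alpha$, and it costs at most $2B$.

After $\lceil\alpha\ln(1/\eta)\rceil$ runs we have $p(H)\ge(1-\eta)Q$. Among the sets that reach this prize for some guess of $B$, return a spanning tree of the cheapest. In the integral case take $\eta=1/(2Q)$. ∎

## 5 A Lower Bound on the Number of Queries

We prove Theorem 3.3 by hiding a sequence of $L$ choices in the prize function. The graph of states and paid choices resembles those in the hardness proofs of [HY26, BN26a]. The prize function is a recursive variant of the truncated rank functions of Balcan and Harvey [BH18].

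Set

$$g=\rho^2,\qquad \ell=\lceil\tfrac12\log n\rceil,\qquad N=2^\ell,\qquad L=\left\lfloor\frac{\log f}{16\log\rho}\right\rfloor\ge1 .$$

Choose a prime $D\in[4g^3\ell,8g^3\ell]$. For large $n$ we have $D\le\rho^8$, and so $D^{2L}\le f$.

Put $\Sigma=\mathbb F_D^2$. Let $\mathcal L$ consist of the graphs of $N$ distinct polynomials over $\mathbb F_D$ of degree less than $\ell$. We call these subsets of $\Sigma$ *labels*. Each label has $D$ points, and two labels share fewer than $\ell$ points.

### The prize functions

For each $i\le L$ we define functions on the subsets of $\Sigma^i$: a function $w_i$, and a function $p_{\mathbf a}$ for every $\mathbf a\in\mathcal L^i\cup\{\bot\}$. The symbol $\bot$ means that nothing is hidden.

The set $\Sigma^0$ has one element. Put $w_0(S)=|S|$, $p_{()}=w_0$ and $p_\bot=w_0/g$.

Let $i\ge1$. For $S\subseteq\Sigma^i$ and $b\in\Sigma$, let $S_b=\{x:bx\in S\}$. For a label $a$, let $\mathbf a/a=(a_2,\dots,a_i)$ if $\mathbf a=(a,a_2,\dots,a_i)$, and let $\mathbf a/a=\bot$ otherwise. Put

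$$R=D^i,\qquad \theta=\ell gD^{i-1},\qquad \psi(j)=\frac{jR}g-\theta\binom j2 .$$

The choice of $D$ gives $\theta\le R/(4g^2)$. Hence

$$\psi(j)\ge\frac{jR}{2g}\ge\theta\binom j2\qquad\text{for }0\le j\le4g. \tag{12}$$

For $J\subseteq\mathcal L$ and $b\in\Sigma$, define

$$u_{J,b}=\begin{cases}w_{i-1}&\text{if no label of }J\text{ contains }b,\\ p_{\mathbf a/a}&\text{if }a\text{ is the only label of }J\text{ containing }b,\\ 0&\text{otherwise.}\end{cases}$$

Finally, let

$$W(S)=\sum_bw_{i-1}(S_b),\qquad \Phi(J,S)=\psi(|J|)+\sum_bu_{J,b}(S_b),\qquad \bar p(S)=\min_{|J|\le2g}\Phi(J,S),$$

$$w_i=\min\{gR,\,W\},\qquad p_{\mathbf a}=\min\{R,\,\bar p\}.$$

Each $w_i$ is a prize function, since sums and caps preserve this property.

**Lemma 5.1.** *For every $i\le L$ and $\mathbf a\in\mathcal L^i\cup\{\bot\}$:*

1. *$p_{\mathbf a}$ is a prize function;*
2. *$w_i\le g\,p_{\mathbf a}$, and $w_i-p_{\mathbf a}$ is monotone;*
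3. *if $\mathbf a=(a_1,\dots,a_i)$, then $p_{\mathbf a}(a_1\times\dots\times a_i)=D^i$;*
4. *$p_{\mathbf a}\ge p_\bot$, and for each fixed $S$ at most $D^{2i}$ tuples $\mathbf a$ have $p_{\mathbf a}(S)\ne p_\bot(S)$.*

*Proof.* We use induction on $i$. The case $i=0$ is immediate.

(1) We first show that $\Phi$ is submodular on the subsets of $\mathcal L\cup\Sigma^i$. It suffices to check the second difference for each pair of elements.

- For two elements of $\Sigma^i$, this follows from the submodularity of each $u_{J,b}$.
- Adding a label either leaves $u_{J,b}$ unchanged, changes it from $w_{i-1}$ to some $p_{\mathbf a/a}$, or changes it from some $p_{\mathbf a/a}$ to $0$. By induction, none of these changes increases the marginal value of an element of $\Sigma^i$.
- For distinct labels $a,a'\notin J$, consider $\Phi(J+a,S)+\Phi(J+a',S)-\Phi(J,S)-\Phi(J+a+a',S)$. The function $\psi$ contributes $\theta$. A point $b\notin a\cap a'$ contributes $0$. A point $b\in a\cap a'$ contributes at least $-u_{J,b}(S_b)\ge-gD^{i-1}$. The total is nonnegative, by the choice of $\theta$.

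The function $p_{\mathbf a}$ is monotone and vanishes on $\emptyset$. Its submodular inequality for $S,S'$ follows from monotonicity if either set has value $R$. Otherwise choose minimizers $J,J'$ for them. Then

$$p_{\mathbf a}(S)+p_{\mathbf a}(S')\ge\Phi(J\cup J',S\cup S')+\Phi(J\cap J',S\cap S')\ge p_{\mathbf a}(S\cup S')+p_{\mathbf a}(S\cap S').$$

The last step is also valid when $2g<|J\cup J'|\le4g$, because then $\psi(|J\cup J'|)\ge R$ by (12).

(2) Fix $J$ with $|J|\le2g$. If $b$ lies in at most one label of $J$, then $w_{i-1}\le g\,u_{J,b}$. There are at most $\ell\binom{|J|}2$ other points, and they contribute at most $\theta\binom{|J|}2\le\psi(|J|)$ to $W$. Thus $W\le g\bar p$, and so $w_i\le g\,p_{\mathbf a}$.

The function $W-\bar p$ is a maximum of monotone functions and is therefore monotone. Let $S\subseteq S'$. If $W(S')\le gR$, then

$$w_i(S')-w_i(S)=W(S')-W(S)\ge\bar p(S')-\bar p(S)\ge p_{\mathbf a}(S')-p_{\mathbf a}(S).$$

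Otherwise,

$$w_i(S')-w_i(S)\ge g\big(R-p_{\mathbf a}(S)\big)\ge p_{\mathbf a}(S')-p_{\mathbf a}(S).$$

(3) Let $S=a_1\times\dots\times a_i$ and $|J|\le2g$. At least $D-\ell|J|$ points of $a_1$ lie in no label of $J\setminus\{a_1\}$. By induction, each contributes at least $D^{i-1}$ to $\Phi(J,S)$. By (12), $\psi(|J|)\ge\ell|J|D^{i-1}$. Hence $\Phi(J,S)\ge R$.

(4) The inequality follows by induction from the definition. If $p_\bot(S)=R$, equality holds for all $\mathbf a$. Otherwise fix a minimizer $J$ for $p_\bot(S)$. Replacing $\bot$ by $\mathbf a$ changes $\Phi(J,S)$ only if, for some $b$, the only label of $J$ containing $b$ is $a_1$ and $p_{(a_2,\dots,a_i)}(S_b)\ne p_\bot(S_b)$. Each of the $D^2$ points $b$ accounts for at most $D^{2(i-1)}$ tuples. ∎

### The graph

*Proof of Theorem 3.3.* The *states* are the strings over $\Sigma$ of length at most $L$, and the root is the empty string. States of length $L$ cost $1$, and the other states cost $0$.

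For each state $x$ of length $j<L$ and each label $a$, add a vertex $(x,a)$ of cost $D^{L-j}$. It is adjacent to $x$ and to all states $xb$ with $b\in a$. The graph has at most $3fN\le6n^{5/6}\le n$ vertices. Pad it to $n$ vertices with zero-cost leaves at the root.

The prize is $p_{\mathbf a}$, applied to the selected states of length $L$. It depends on $D^{2L}\le f$ vertices. The budget is $B=(L+1)D^L$.

Suppose that $\mathbf a=(a_1,\dots,a_L)$. Choose the label $a_{j+1}$ at every state in $a_1\times\dots\times a_j$, for each $j<L$. This reaches all of $a_1\times\dots\times a_L$ at cost $B$. By Lemma 5.1(3), $OPT=D^L$.

In contrast, every tree $T\ni r$ satisfies

$$p_\bot(T)\le c(T)/g. \tag{13}$$

To see this, consider a state $x$ of length $L-i$. Let $S^x\subseteq\Sigma^i$ consist of the strings $x'$ with $xx'\in T$. Let $c_x$ be the cost of the vertices of $T$ at or below $x$. We show $p_\bot(S^x)\le c_x/g$ by induction on $i$. The case $i=0$ is clear.

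For $i\ge1$, put $J=\{a:(x,a)\in T\}$. If $|J|\ge g$, then $p_\bot(S^x)\le D^i\le c_x/g$. Otherwise, note that every $b$ with $S^{xb}\ne\emptyset$ lies in a label of $J$, because $T$ is connected and contains the root. Therefore

$$p_\bot(S^x)\le\Phi(J,S^x)\le\frac{|J|D^i}g+\sum_bp_\bot(S^{xb})\le\frac{c_x}g .$$

This proves (13).

For large $n$ we have $2\rho(L+1)<g$. By (13), a tree of cost at most $2B$ has $p_\bot(T)<D^L/\rho$. So a successful output for $p_{\mathbf a}$ must satisfy $p_{\mathbf a}(T)\ne p_\bot(T)$.

Consider an algorithm that makes at most $t$ queries. Fix its random bits and run it on $p_\bot$. By Lemma 5.1(4), for all but $(t+1)f$ tuples $\mathbf a$, the function $p_{\mathbf a}$ agrees with $p_\bot$ on every query and on the output. For these tuples the run is identical and the algorithm fails.

Its success probability for a uniformly random $\mathbf a$ is thus at most $(t+1)f/N^L$. Consequently

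$$t+1\ge\frac{N^L}{2f}\ge\frac12\,n^{L/6}=n^{\Omega(\log f/\log\rho)}.\qquad∎$$

**Remark.** The $O(f\log n)$ bound uses only that the prize is within a factor $f$ of an additive function. That property alone is not enough for Theorem 3.1. Add $|S|/g$ to each function above. The resulting functions satisfy $\sum_{v\in S}p(\{v\})\le(g+1)p(S)$ for all $S$, and (13) loses only a factor $2$. Take $L$ to be a large constant and $g$ a large power of $\log n$. The same argument shows that polynomially many queries cannot give ratio $g^{1-\delta}\log^{O(1)}n$ for such functions, for any fixed $\delta>0$.

## 6 Conclusion

In undirected node-weighted graphs, the price of submodular prizes is governed by the number $f$ of vertices in a term. Up to logarithmic factors, the trade-off of ratio $n^{1/d}$ in time $n^{O(d)}$ holds with $f^{1/d}$ as the ratio. In the value oracle model and the range stated in Section 3, its exponent is optimal up to a constant factor.

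Three questions remain open. The first is whether $\log^5n$ can be lowered to $\log n$, which would improve the bound $O(f\log n)$ for every growing $f$. The second is whether the budget violation can be removed. The third is whether the trade-off is also optimal for explicitly given coverage functions with small $f$, since Theorem 3.3 uses general submodular terms.

## Appendix

### A Proof of Lemma 4.1

Choose a uniformly random order of $V$. Independently, for each $1\le i<m$, choose a uniformly random integer $R_i\in(\beta2^i,2\beta2^i]$. Let $o_i(u)$ be the first vertex in the order within $\Delta$-distance $R_i$ of $u$.

For $1\le i<m$, two vertices lie in the same part of $\mathcal P_i$ if their values $o_j$ agree for all $i\le j<m$. Define $\mathcal P_0$ and $\mathcal P_m$ as in property 1. Property 2 holds because $2R_i\le4\beta2^i$. Let $U$ be the set of vertices that satisfy property 3.

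Fix $e\in V$, and let $v_i$ be the first vertex in the order within distance $R_i+2^i$ of $e$. If $\Delta(e,v_i)\le R_i-2^i$, then $o_i(u)=v_i$ for all $u$ with $\Delta(e,u)\le2^i$. If this holds for every $1\le i<m$, then $e\in U$.

List the vertices by distance from $e$, and let $v$ be the $j$-th. For the condition to fail with $v_i=v$, two independent events must occur:

- $v$ precedes the first $j-1$ listed vertices in the random order, which has probability $1/j$;
- $R_i-2^i<\Delta(e,v)\le R_i+2^i$, which has probability at most $2/\beta$.

The second event requires $\Delta(e,v)/(\beta2^i)\in[1/2,5/2]$, which holds for at most three values of $i$. Therefore

$$\Pr[e\notin U]\le\sum_{j=1}^n\frac6{\beta j}\le\frac{6(1+\ln n)}\beta\le\frac12.\qquad∎$$

### B Proof of Lemma 4.3

We use induction on $h$. The case $h=0$ is trivial.

For $h\ge1$, start with the root alone. Run the algorithm recursively on each child, using marginal prizes with respect to the bags chosen so far. Add the returned subtree with the smallest ratio, and repeat until no child returns a subtree. Output the best of the intermediate solutions with positive prize. Each addition covers a new vertex of $V$, so there are at most $(n+1)b$ recursive calls. This gives the running time.

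Let an optimal rooted subtree have prize $P$, root price $C_0$ and remaining price $C$. While the current prize is below $P/(h+1)$, the child subtrees of the optimum have total marginal prize at least $hP/(h+1)$. One of them has ratio at most $(h+1)C/(hP)$. By induction, the subtree that we add has ratio at most $(h+1)C/P$.

When the current prize $P'$ first reaches $P/(h+1)$, the current price is therefore at most

$$C_0+\frac{(h+1)C}P\,P'\le\frac{(h+1)(C_0+C)}P\,P'.\qquad∎$$
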